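# Queues with Compressed Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Prompted by evidence that one bit of a job-size prediction can do nearly as well as the whole prediction, we determine how much a scheduler can lose by seeing only $b$ bits. The setting is the preemptive M/G/1 queue at load $\rho$, with an arbitrary known joint distribution of predictions and service times. The bits describe a job's own prediction and are read when it arrives. The loss is the worst-case ratio of the best mean sojourn time achievable with these bits to the best achievable with full predictions. We find it up to absolute constants for every $b$ and $\rho$. With $L=2+\ln\frac1{1-\rho}$, it is $\Theta(L)$ with no bits, $\Theta(L/\ln^2L)$ with one bit per job, and $\Theta(\sqrt{L\ln L})$ with one bit per job on average. Constant loss takes $\Theta(L)$ bits. In contrast, one bit of the exact service time always suffices to come within a constant factor of SRPT, and one bit of any prediction on average suffices to come within a constant factor of Shortest Predicted Remaining Processing Time.

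## 1 Introduction

### 1.1 Motivation

A queue that knows its service times minimizes mean sojourn time by running Shortest Remaining Processing Time (SRPT) [10]. A queue that has only predictions can run the same rule on the predicted times (SPRPT) [6], or use them optimally through the Gittins policy [14]. Mitzenmacher [7] proposed giving the queue just one bit per job, saying whether the true or predicted service time exceeds a threshold. In his simulations this bit recovered much of the benefit of the full information. Mitzenmacher and Shahout [8] ask how performance changes as the number of bits grows, and what can be said when a prediction is a whole distribution.

Earlier guarantees for small advice concern particular families of distributions. Chen and Dong [2] show that two priority classes can reproduce the heavy-traffic scaling of SRPT. Liu, Lykouris, Shen and Wierman [5] show that a threshold bit and two FIFO queues are order-optimal for lognormal or lighter tails, even with sparse and inexact advice, and that two FIFO queues do not suffice for certain heavier tails. These results fix the service distribution and let $\rho\to1$. At the two extremes, full estimates with bounded multiplicative error give a constant ratio to SRPT [13], and a policy with no advice has ratio $O(\log\frac1{1-\rho})$ in heavy traffic [1].

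Here we allow every predictor, service distribution and load, and compare with the best use of the *same* predictor. This isolates the cost of making the advice small. Our scheduler knows the distributions, preempts for free, and tracks how long each job has run, so it is more capable than the front-or-back queue of [7]. As in [7], it receives a job's advice only on arrival. Writing $L=2+\ln\frac1{1-\rho}$, we:

- determine, up to absolute constants, the worst-case loss from compressing a prediction to $b$ bits per job, or to $b$ bits on average, for all $b$ and $\rho$ (Theorem 4, our main result);
- show that one bit of the exact service time, the parity of $\lfloor\log_2S\rfloor$, always gives a constant ratio to SRPT (Theorem 3), whereas the best threshold bit can lose a factor $\Omega(L)$ (Theorem 11); and
- show that one bit on average matches SPRPT, and every other rank-based policy that never demotes a job, up to a constant factor (Theorem 5).

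The last result supports the observation in [7]. The first shows its limits: against the optimal policy, one bit improves the worst case over having no advice by only a factor of order $\ln^2L$. A general prediction says *at what ages* a job becomes worth demoting, and this information can be expensive to convey.

Our main tool expresses the optimal cost, up to constants, through a stopping problem for one job. It rests on the Gittins game and work integral of Scully, Grosof and Harchol-Balter [11], and on monotone policies in the style of [12, 16]. We prove the version we need, so that no regularity assumptions are required. Constants have not been optimized.

## 2 Single Queues with Labels

### 2.1 Notation and Model

Jobs arrive at an initially empty unit-speed server in a Poisson process of rate $\lambda$. Each has a service time $S>0$ and a label $Y$ in a standard Borel space. The pairs $(Y,S)$ are i.i.d. with a known distribution. We let
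$$\rho=\lambda\mathbf E S<1,\qquad \delta=1-\rho,\qquad L=2+\ln(1/\delta).$$
All constants in asymptotic notation are absolute.

A job's *age* is the service it has received. A policy sees arrivals, labels, ages and completions, and may preempt and randomize. If $N(t)$ is the number of jobs present at time $t$, its *cost* is
$$N=\limsup_{T\to\infty}\frac1T\int_0^T\mathbf E N(t)\,dt .$$
In steady state this is $\lambda$ times the mean sojourn time. Let $N^*(Y)$ be the infimum of the cost over policies. Thus $N^*(S)$ is the cost of SRPT.

For a service distribution $F$, write $\bar F(a)=\Pr(S>a)$ and $g(a)=\mathbf E(S-a)^+$. The *profit* from deferring a job at age $a$, for a *fee* $r>0$, is
$$g(a)-r\bar F(a)=\mathbf E[S-a-r;\ S>a].$$
It is zero at $a=\infty$ and upper semicontinuous on $[0,\infty]$. Let $d_r\ge0$ be its maximum, let $a_r$ be its smallest maximizer, and let $S_r=\min(S,a_r)$.

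For $a<a_r$ we have $g(a)-g(a_r)<r(\bar F(a)-\bar F(a_r))$, and this stays true when the factor $r$ is increased. Hence $a_r$ is nondecreasing in $r$, and
$$\mathbf E(S_r-a)^+\le r\Pr(S_r>a)\quad\text{for all }a\ge0. \tag{1}$$
Since $r\bar F(a_r)\le g(a_r)$, we also have
$$g(a_r)\le 2d_{r/2}. \tag{2}$$
Finally, $g(a)\ge g(a_r)-(a-a_r)\bar F(a_r)$ for $a\geq a_r$, so for $u\le r$,
$$g(a)-u\bar F(a)\ge d_r\quad\text{whenever } a_r\le a\le a_r+r-u. \tag{3}$$

We apply these definitions to the conditional distribution of $S$ given $Y$, and set
$$D_Y(r)=\lambda\mathbf E d_r,\quad h_Y(r)=\delta+D_Y(r),\quad G(a)=\lambda\mathbf E(S-a)^+,\quad m(r)=\lambda\mathbf E\min(S,r)^2 .$$
The function $D_Y$ is convex and decreases from $\rho$ to $0$, and $D_Y\le D_S=G$. Also $\int_0^\infty m(r)r^{-2}dr=2\rho$. Our measure of a label is
$$\Psi(Y)=\int_0^\infty\frac{m(r)}{r^2h_Y(r)}\,dr .$$
Let $c_Y(r)=m(r)/(r\,h_Y(r))$. Since $m/h_Y$ is nondecreasing, sums over the *dyadic* fees $u\in2^{\mathbb Z}$ satisfy
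$$\Psi(Y)\le\sum_uc_Y(u),\qquad \sum_uc_Y(tu)\le2\Psi(Y)\quad\text{for every }t>0. \tag{4}$$

### 2.2 The Work Integral

The following is a one-sided form of the identity in [11]. It also covers the schemes of Section 3, which use the past to decide what to learn about an arriving job.

**Lemma 1.** *For each job, compute $a_r$ from the conditional distribution $F$ of its service time given what the scheduler knows just after its arrival. Let $U_r(t)$ be the workload of a work-conserving queue with the same arrivals and with service times $\min(S,a_r)$. Then*
$$\mathbf E N(t)\ge\int_0^\infty\mathbf E U_r(t)\,\frac{dr}{r^2}.$$

*Proof.* Sum $(\min(S,a_r)-\text{age})^+$ over the jobs present. This sum has the same jumps as $U_r$ and falls at rate at most one, so it is at least $U_r(t)$.

Now fix a job. Condition on the arrival times, the scheduler's coins, all data of the other jobs, and what was learned about this job. Its service time still has distribution $F$. The conditioning determines the age $\alpha$ it would reach at time $t$ if it never finished. Assuming it has arrived, it is present exactly when $S>\alpha$, and then its age is $\alpha$. So it suffices to show
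$$\int_0^\infty(g(\alpha)-g(a_r))^+\frac{dr}{r^2}\le\bar F(\alpha).$$
The function $f(r)=\min_{a\ge\alpha}\{g(\alpha)-g(a)+r\bar F(a)\}$ is concave, with $0\le f(r)\le r\bar F(\alpha)$. Wherever it is differentiable, $f-rf'\ge0$, and $f-rf'=g(\alpha)-g(a_r)$ if $a_r\ge\alpha$. The integral is therefore at most $-\int_0^\infty(f/r)'\,dr\le\bar F(\alpha)$. ∎

### 2.3 Analysis of Labeled Queues

**Theorem 2.** *For every label, $\Psi(Y)/16\le N^*(Y)\le14\,\Psi(Y)$.*

*Proof.* Let $\rho_r=\lambda\mathbf E S_r$. Then $1-\rho_r=\delta+\lambda\mathbf E g(a_r)$, so (2) gives
$$h_Y(r)\le1-\rho_r\le2h_Y(r/2).$$

We begin with the lower bound. As $t$ grows, $\mathbf E U_r(t)$ increases to its Pollaczek–Khinchine value. By Lemma 1 and monotone convergence, every policy has
$$N\ge\int_0^\infty\frac{\lambda\mathbf E S_r^2}{2r^2(1-\rho_r)}\,dr. \tag{5}$$
First apply this to the richer label $(Y,S)$, for which $S_r=S\mathbf 1\{S<r\}$. With $\sigma(x)=\lambda\mathbf E[S;S\le x]$, we get
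$$N\ge\frac12\int\frac{d\sigma(x)}{1-\sigma(x)}\ge\frac12\ln\frac1\delta, \tag{6}$$
a weak form of a bound in [17].

For the label $Y$ we have $m(r)\le\lambda\mathbf E S_r^2+r^2\lambda\Pr(S>a_r)$, and $\lambda\Pr(S>a_r)=-h_Y'(r)$ for almost every $r$. So (5) gives
$$N\ge\int_0^\infty\frac{m(r)\,dr}{4r^2h_Y(r/2)}-\int_0^\infty\frac{-h_Y'(r)}{2h_Y(r)}\,dr\ge\frac{\Psi(Y)}8-\frac12\ln\frac1\delta .$$
Adding (6) proves the lower bound.

For the upper bound, write
$$S_r^2=\min(S_r,r)^2+2r(S_r-r)^++\big((S_r-r)^+\big)^2 .$$
The last term has mean $2\int_r^\infty\mathbf E(S_r-a)^+da$. By (1), each of the last two terms has mean at most $2r^2\Pr(S>r)$. Hence $\lambda\mathbf E S_r^2\le5m(r)$.

Fix $r_0>0$ and let $r_j=2^jr_0$. Write $a_j,S_j,\rho_j$ for the quantities at fee $r_j$, with $a_{-1}=\rho_{-1}=0$. A job is at *level* $j$ while its age lies in $[a_{j-1},a_j)$. Our policy serves the lowest occupied level, and within it the job that entered the system first.

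Let $\mathcal E_j$ be the event $a_{j-1}<S\le a_j$. One of these events occurs almost surely, because $\Pr(S>a_j)\le\mathbf E S/r_j$. A job in $\mathcal E_j$ is delayed only by the work at levels at most $j$ that it finds, and by the work of later arrivals at levels below $j$. The former is the workload of an M/G/1 queue with service times $S_j$. The usual busy period calculation gives
$$N\le\sum_{j\ge0}\frac1{1-\rho_{j-1}}\left(\lambda\Pr(\mathcal E_j)\frac{5m(r_j)}{2(1-\rho_j)}+\lambda\mathbf E[S;\mathcal E_j]\right).$$

The term $j=0$ vanishes as $r_0\to0$, since $m(r_0)\le\lambda r_0^2$ and $\mathbf E S_0\le r_0$. For $j\ge1$, comparing the ages $a_{j-1}$ and $a_j$ at fee $r_{j-1}$ shows that $r_j\lambda\Pr(\mathcal E_j)\le2(\rho_j-\rho_{j-1})$. Then (1) gives
$$\lambda\mathbf E[S;\mathcal E_j]\le r_j\lambda\Pr(\mathcal E_j)+\lambda\mathbf E(S_j-r_j)^+\le2(\rho_j-\rho_{j-1})+m(r_j)/r_j .$$
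So term $j$ is at most $6c_Y(r_j)+2(\rho_j-\rho_{j-1})/(1-\rho_{j-1})$. By (4) these terms sum to at most $12\Psi(Y)+2\ln(1/\delta)$. Finally, $m(r)/r^2\ge-G'(r)$ and $h_Y\le\delta+G$, so $\Psi(Y)\ge\ln(1/\delta)$. ∎

### 2.4 One exact bit

Multilevel feedback works well when jobs do not finish just after being demoted. Kalyanasundaram and Pruhs [4] arrange this with random thresholds. One bit can arrange it with certainty.

**Theorem 3.** *Let $Y=\lfloor\log_2S\rfloor\bmod2$. For every service distribution and load, $N^*(Y)\le1120\,N^*(S)$.*

*Proof.* Given a fee $r$ and the bit $Y$, choose $j\not\equiv Y\pmod 2$ with $r\le2^j<4r$, and defer at age $a=2^j$. No job with this bit has service time in $[a,2a)$. So $S>a$ implies $S\ge a+r$, and the realized profit is $(S-a-r)^+\ge(S-5r)^+$. Thus $h_Y(r)\ge h_S(5r)$, and a change of variables gives $\Psi(Y)\le5\Psi(S)$. Now apply Theorem 2. ∎

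## 3 Adding Predictions

Each job now carries a prediction $X$, and the pairs $(X,S)$ are i.i.d. with a known distribution. The prediction may be an estimate, a feature vector, or a distribution.

A *scheme* is a scheduler that does not see $X$. When a job arrives, it asks finitely many yes-or-no questions about that job's prediction, and it cannot ask about the job later. A question may depend on earlier answers, on the observed history of the queue, and on coin flips. The scheme *uses $b$ bits* if it asks at most $b$ questions about each job. It *uses $b$ bits on average* if the expected number of questions by time $T$ is at most $(b+o(1))\lambda T$.

The *loss* with $b$ bits is
$$\Pi(b,\rho)=\sup\ \inf\ \frac{N}{N^*(X)} .$$
The supremum is over all $\lambda$ and $(X,S)$ with load $\rho$, and the infimum is over schemes that use $b$ bits. Define $\bar\Pi(b,\rho)$ in the same way for $b$ bits on average.

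**Theorem 4.** *Let $\varphi(x)=1+\sqrt{x\ln(2+x)}$ and $0<\rho<1$. For every integer $b\ge1$,*
$$\Pi(b,\rho)=\begin{cases}\Theta\left(\dfrac{L}{2^b\ln^2(2\sqrt L/2^b)}\right)&\text{if }2^b\le\sqrt L,\\[3mm]\Theta\big(\varphi(L/b)\big)&\text{if }2^b>\sqrt L.\end{cases}$$
*For every real $b\ge0$, with $\varphi(L/0)=\infty$,*
$$\bar\Pi(b,\rho)=\Theta\big(\min\{L,\varphi(L/b)\}\big).$$

So the first $\frac12\log_2L$ bits reduce the loss from order $L$ to order $\sqrt L$. Multiplying that number of bits by a constant does not change the order of the loss. A constant loss is reached only at $\Theta(L)$ bits.

We prove the upper bounds in this section and the lower bounds in Section 4. Our schemes ignore the history when choosing questions. The coins and answers for a job then form a label $Y$, and by Theorem 2 it is enough to compare $\Psi(Y)$ with $\Psi(X)$. We first treat a weaker benchmark.

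### 3.1 Policies that never demote

Call a policy *non-demoting* if it serves the job of least rank, with FIFO ties, where the rank is a function of $X$ and age that is nonincreasing in age. Examples are SPRPT and all static priority rules based on $X$.

**Theorem 5.** *For every $(X,S)$ and load, some scheme using one bit on average has cost $O(N')$, where $N'$ is the cost of any non-demoting policy.*

*Proof.* Let $\theta=\mathbf E[S\mid X]$ and $H(r)=\lambda\mathbf E(\theta-r)^+$. With probability $1/3$, ask whether $\theta>2^j\mathbf E S$ for $j=0,1,\dots$ until the answer is no. By Markov's inequality this uses at most one bit on average.

If $r\ge\mathbf E S/2$, one of these thresholds lies in $[r,2r]$, and we defer at age $0$ the jobs known to exceed it. For smaller $r$ we defer every job at age $0$. In both cases $D_Y(r)\ge H(2r)/3$, so
$$\Psi(Y)\le6\Psi_0,\qquad\text{where }\ \Psi_0=\int_0^\infty\frac{m(r)\,dr}{r^2(\delta+H(r))}.$$

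It remains to show $\Psi_0=O(N')$. Let $R$ be a job's initial rank. By [15, Theorem 5.5], a job of initial rank $x$ has mean waiting time at least
$$\frac{\lambda\mathbf E[S^2;R\le x]}{2(1-\lambda\mathbf E[S;R\le x])(1-\lambda\mathbf E[S;R<x])}.$$
Let $Q$ be the quantile of $R$, made uniform on $[0,1]$ by splitting ties at random. Put $s(q)=\lambda\mathbf E[S^2;Q\le q]$ and $\tau(q)=1-\lambda\mathbf E[S;Q\le q]$. Since $\tau$ is linear across each tie, $N'\ge\frac\lambda2\int_0^1s\,\tau^{-2}dq$.

For $\delta<y<1$, define $r_y$ by $\delta+H(r_y)=y$, and let $\Phi(y)=\int_{r_y}^\infty m(r)r^{-2}dr$. Then
$$\Psi_0=2\rho+\int_\delta^1\Phi(y)\frac{dy}{y^2},\qquad \Phi(y)\le\lambda\mathbf E\min(S^2/r_y,\,2S).$$
For $y\le1/4$, choose $q_1<q_2$ with $\tau(q_1)=4y$ and $\tau(q_2)=2y$. We have
$$2y=\lambda\mathbf E[\theta;\ q_1<Q\le q_2]\le y+r_y\lambda(q_2-q_1).$$
It follows that
$$\Phi(y)\le\frac{s(q_1)}{r_y}+8y\le16y\lambda\int_{q_1}^{q_2}\frac{s}{\tau^2}\,dq+8y .$$
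For $y>1/4$ use $\Phi(y)\le2\rho$. Integrating gives $\Psi_0\le8\rho+(32\ln2)N'+8\ln(1/\delta)$. This is at most $47N'$, by (6) and $N'\ge\rho$. ∎

### 3.2 What ages alone provide

At most fees no advice is needed. For dyadic $u$, define
$$A_u=\inf\{a\ge0:\ G(a)\le\delta\ \text{ or }\ 2u\lambda\Pr(S>a)\le G(a)\},$$
and let $n_u=A_u/u$ and $\gamma_u=\delta+G(A_u)$. On $[0,A_u)$ the function $\ln G$ falls at rate more than $1/(2u)$. Given $K\ge1$, call $u$ *hard* if $n_u>K$.

**Lemma 6.** *We have $\sum_un_u\le4L$. Every label $Y$ satisfies $h_Y(u)\ge\gamma_u/2$ and*
$$\sum_{u\text{ not hard}}c_Y(u)\le4K\,\Psi(X).$$

*Proof.* Let $z(a)=\lambda\Pr(S>a)/G(a)$. If $a<A_u$, then $G(a)>\delta$ and $1/u<2z(a)$. Summing a geometric series gives $\sum_u\mathbf 1\{a<A_u\}/u\le4z(a)$. Integrating over $\{a:G(a)>\delta\}$ gives the first claim.

By right continuity, one of the two conditions defining $A_u$ holds at $A_u$. In the first case $\delta\ge\gamma_u/2$. In the second, deferring every job at age $A_u$ shows $D_Y(u)\ge G(A_u)/2$. This gives the second claim.

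If $u$ is not hard, then $\gamma_u\ge\delta+G(Ku)\ge h_X(Ku)$. So $c_Y(u)\le2Kc_X(Ku)$, and (4) completes the proof. ∎

For the rest of this section, $a_r$, $d_r$ and $g$ refer to the distribution of $S$ given $X$.

### 3.3 Long descriptions

**Proposition 7.** *Let $K\ge1$ be an integer and $\beta=4L\log_2(2K+6)/K^2$. There is a label $Y$ with $\Psi(Y)\le8(K+1)\Psi(X)$ that takes at most $\beta$ questions on average, and never more than $\beta+\log_2(8L+6)$.*

*Proof.* A job's *record* for a hard fee $u$ is $a_{2u}$ rounded up to a multiple of $u$ if $a_{2u}<A_u$, and is $\infty$ otherwise. It has at most $n_u+3$ possible values, so it takes at most $\log_2(2n_u+6)$ questions. Since $\log_2(2x+6)/x$ is decreasing, Lemma 6 shows that all the records together take at most $K\beta$ questions.

Split the hard fees into $K$ groups, always adding the next one to the group that currently takes the fewest questions. For each job, choose a group uniformly and ask for its records. This meets both bounds on the number of questions.

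Fix a hard $u$. Defer a job at its recorded age for $u$ if that record was requested, and otherwise never. By (3), a finite record earns at least $d_{2u}$ at fee $u$. A job whose record is $\infty$ has $d_{2u}\le g(A_u)$. Hence
$$K\,D_Y(u)\ge D_X(2u)-G(A_u).$$
So $h_X(2u)\le\gamma_u+KD_Y(u)\le(K+2)h_Y(u)$, and $c_Y(u)\le2(K+2)c_X(2u)$. Now use (4) and Lemma 6. ∎

Taking $K=\lceil4L\rceil$ leaves no hard fees, so no questions are asked and the loss is $O(L)$. Taking $K=\lceil C\varphi(L/b)\rceil$ for a large constant $C$ gives $\beta\le b/2$. This proves the upper bound on $\bar\Pi$. It also proves the upper bound on $\Pi$ when $b\ge2\log_2(8L+6)$, and when $L<4$.

### 3.4 Short descriptions

When even one record is too long, we offer each job a few randomly placed ages and ask which is best.

**Proposition 8.** *Let $2\le k\le\sqrt L$ be an integer. One randomly chosen question with $k$ possible answers gives a label $Y$ with*
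$$\Psi(Y)=O\left(\frac{L}{k\ln^2(2\sqrt L/k)}\right)\Psi(X).$$

*Proof.* Let $W=2\sqrt L/k$ and $K=4L/(k\ln^2W)$. Since $\ln^2W\le W$, we have $K\ge kW=2\sqrt L$. By Lemma 6 it suffices to show that the hard fees contribute $O(K)\Psi(X)$ to $\sum_vc_Y(v)$. For dyadic $v$, put
$$p_v=\frac1{14L}\sum_{u\le v}n_u\sqrt{u/v}.$$
Lemma 6 gives $\sum_vp_v\le1$.

For each job, choose a hard fee $v$ with probability $p_v$, and ask nothing with the remaining probability. Let $s=2A_v/(k-1)$, and draw $\omega$ uniformly from $[0,s)$. Ask which of the $k$ ages
$$\omega,\quad\omega+s,\quad\dots,\quad\omega+(k-2)s,\quad\infty$$
has the largest profit at fee $v$, given $X$. Call that profit $\xi\ge0$. Note that $Wv<A_v$ and $2Wv\le s\le4A_v/k$.

*One hard fee.* Fix $v$, $X$ and $r\in[v,Wv]$. If $a_r<A_v$, the interval $[a_r,a_r+r-v]$ lies in $[0,2A_v)$. It contains an offered age with probability $(r-v)/s$, and then $\xi\ge d_r$ by (3). If $a_r\ge A_v$, then $d_r\le g(A_v)$. In either case
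$$\Pr\big(\xi\ge d_r-g(A_v)\big)\ge(r-v)/s .$$
Integrating over the quantiles of $\xi$, and then averaging over $X$, gives
$$D_Y(v)\ge\frac{p_v}{s}\int_v^{Wv}\big(D_X(r)-G(A_v)\big)\,dr .$$
Therefore
$$\int_v^{Wv}h_X(r)\,dr\le Wv\gamma_v+\frac{s}{p_v}D_Y(v)\le\frac{2s}{p_v}h_Y(v).$$
By Cauchy–Schwarz, the product of $\int_v^{Wv}h_X\,dr$ and $\int_v^{Wv}dr/(r^2h_X)$ is at least $\ln^2W$. Hence
$$c_Y(v)\le\frac{8n_v}{k\,p_v\ln^2W}\int_v^{Wv}\frac{m(r)}{r^2h_X(r)}\,dr. \tag{7}$$

*Summing over hard fees.* The intervals in (7) can overlap. Call a hard fee $u$ *dominated* if some hard $v\in(u,Wu]$ has $A_v\ge2A_u$.

Fix $r$, and consider the undominated hard fees $v$ with $v\le r\le Wv$. If $u$ is the smallest, each of them has $A_v<2A_u$, that is, $n_v<2n_uu/v$. Thus $n_v/p_v\le28L\sqrt{u/v}$, and these ratios sum to at most $96L$. By (7), the undominated hard fees contribute at most $192K\Psi(X)$.

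Now suppose $u$ is dominated by $v$. On $[A_v/2,A_v]$ the function $\ln G$ falls by at least $K/4$, and $G(A_v)\ge\delta$. So
$$\gamma_u\ge e^{K/4}G(A_v)\ge e^{K/4}\gamma_v/2\ge e^{K/4}h_X(A_v)/2 .$$
Using $A_v/u\le4LW$ and (4), we find
$$c_Y(u)\le4e^{-K/4}\frac{A_v}{u}\,c_X(A_v)\le32LWe^{-K/4}\Psi(X).$$
There are at most $4L$ hard fees, $W\le\sqrt L$, and $K\ge2\sqrt L$. So the dominated fees contribute $O(1)\Psi(X)$. ∎

Taking $k=2^b$ proves the upper bound on $\Pi$ when $2^b\le\sqrt L$. The remaining case is $L\ge4$ and $\frac12\log_2L<b<2\log_2(8L+6)$. There $\varphi(L/b)=\Theta(\sqrt L)$, and we take $k=\lfloor\sqrt L\rfloor$.

## 4 Predictions That Resist Compression

Memoryless service times are the standard obstacle for schedulers without size information [9]. We use them to hide rare long jobs, at many scales at once. The prediction says, for each scale, at what age the memoryless part ends.

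### 4.1 A family of queues

Choose integers $n\ge8$ and $I\ge1$ such that
$$\eta:=\delta^{1/I}\le8^{-n}.$$
Let $\Gamma$ be geometric, with $\Pr(\Gamma=s)=2^{-s}$ for $s\ge1$.

A *type* $z$ is a distribution for a variable $V\in\{1,\dots,n\}$. It is specified by an integer *cutoff* $t_z\in[1,n]$ and some *spikes*. These are atoms in $(t_z,n]$ whose total probability is at most $\eta n^2\le2^{-n}/(4n)$. With the remaining probability, $V=\min(\Gamma,t_z)$. The *null type* $0$ has cutoff $n$ and no spikes. Every type has
$$\Pr(V=1)\ge1/4,\qquad\mathbf E V\le3,\qquad\mathbf E V^2\le7 .$$
Let $\phi_z(a,u)=\mathbf E_z[V-a-u;\ V>a]$. For a distribution $q$ on types, define
$$\psi(q)=\sup_a\sum_zq(z)\,\phi_z(a,3).$$
This function is nonnegative and convex.

**Lemma 9.** *If $q(0)\ge1/4$, then $\psi(q)=0$. In all cases,*
$$\psi(q)\le\sup_a\sum_{z:\,t_z\le a}q(z)\,\mathbf E_z(V-a)^+\le2^{-n}/4 .$$

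*Proof.* Spikes contribute at most $2^{-n}/4$ to $\phi_z$ and to $\mathbf E_z(V-a)^+$. For $a<t_z$, the variable $\min(\Gamma,t_z)$ exceeds $a$ with probability at least $2^{-n}$, and its mean excess is then at most $2$. So $\phi_z(a,3)\le-2^{-n}/2+2^{-n}/4<0$, which gives the general bound. For $a<n$ we have $\phi_0(a,3)\le-2^{-n}$, while every type has $\phi_z\le2^{-n}/4$. For $a\ge n$ all profits vanish. This gives the first claim. ∎

The prediction is a vector of types $X=(Z_1,\dots,Z_I)$ whose coordinates have a common marginal $\pi$. Let $\bar v\in[1,3]$ be the mean of $V$ under $\pi$, and set
$$R_i=(4/\eta)^i,\qquad\lambda_i=\frac{(1-\eta)\eta^{i-1}}{\bar vR_i},\qquad\lambda=\sum_{i=1}^I\lambda_i .$$
Independently of $X$, a job has *scale* $i$ with probability $\lambda_i/\lambda$. Its service time is then $R_iV$, with $V$ drawn from the type $Z_i$.

The total load is $1-\eta^I=\rho$, and the scales above $i$ have load $\eta^i-\delta$. Also $\eta^{i-1}/6\le\lambda_iR_i\le\eta^{i-1}$ and $nR_i\le R_{i+1}/4$. Define
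$$\chi(u)=\sum_z\pi(z)\max_{1\le a\le n}\phi_z(a,u),\qquad\Xi=\int_{1/4}^\infty\frac{du}{u^2(\eta+\chi(u))}.$$
For a scheme and a job, let $q_i$ be the conditional distribution of the job's $Z_i$ after the questions have been answered.

**Lemma 10.** *We have $N^*(X)=O(I\,\Xi)$. Suppose that for all large $T$ a scheme satisfies*
$$\mathbf E\sum_{\text{jobs arriving by }T}\ \sum_{i=1}^I\psi(q_i)\le\lambda T I\zeta .$$
*Then its cost satisfies $N/N^*(X)=\Omega\big(1/((\eta+\zeta)\Xi)\big)$.*

*Proof.* Let $r=uR_i\in[R_i/4,R_{i+1}/4)$, with no upper limit if $i=I$. Defer at age $aR_i$, where $a\in[1,n]$ maximizes $\phi_{Z_i}(a,u)$. Jobs of lower scales have finished by then, and a job of higher scale yields profit at least $S/2$. Thus
$$h_X(r)\ge\eta^{i-1}(\eta+\chi(u))/6 .$$
Using $\min(S,r)^2\le rS$ for the higher scales, we also have
$$m(r)\le7\sum_{j\le i}\eta^{j-1}R_j+\eta^{i-1}R_i\le11\eta^{i-1}R_i .$$
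So this range of fees contributes at most $66\,\Xi$ to $\Psi(X)$. For $r<R_1/4$, deferring at age $0$ gives $h_X(r)\ge3/4$, so those fees contribute at most $3$. Since $\chi\le3$, we have $\Xi\ge1$, and Theorem 2 gives the first claim.

Now consider the scheme, and compute $d_r$ from a job's conditional distribution after the questions. At fee $3R_i$, jobs of lower scales yield no positive profit, and jobs of higher scales yield at most their service time. Hence
$$\lambda d_{3R_i}\le\eta^{i-1}\big(3\eta+\psi(q_i)\big). \tag{8}$$
Fix a large $T$ and a scale $i$, and put
$$\psi_i=\frac1{\lambda T}\,\mathbf E\sum_{\text{jobs arriving by }T}\psi(q_i),\qquad\Delta=\eta^{i-1}(7\eta+2\psi_i).$$
Let $r\in[6R_i,12R_i]$. By (2) and (8), the truncation in Lemma 1 removes expected work at most $(\Delta-\delta)T$ from these jobs.

Jobs with service time exactly $R_i$ arrive at a rate $\nu$ with $\nu R_i\ge\eta^{i-1}/24$. This is at least $8\Delta$, by Lemma 9. Put $w=\nu R_i^2/(64\Delta^2)$, so that $\nu w\ge1$. Since $\Delta\ge\delta$, the value of $w$ is bounded independently of $T$.

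A Poisson variable $P$ of mean $x\ge1$ has central moments $x$ and $3x^2+x$ of orders two and four. Hölder's inequality gives $\mathbf E|P-x|\ge\sqrt x/2$, so $\mathbf E(P-x)^+\ge\sqrt x/4$. Let $B_t$ be the untruncated work arriving in $(t-w,t]$. Applying Jensen's inequality to the jobs of all other sizes gives
$$\mathbf E(B_t-\rho w)^+\ge R_i\sqrt{\nu w}/4=2w\Delta .$$
The workload $U_r(t)$ is at least $(B_t-\rho w)^+-\delta w$, minus the work removed by truncation from the jobs in this window. Integrating over $t\in[w,T]$, with $T\ge4w$, gives
$$\int_0^T\mathbf E U_r(t)\,dt\ge2w\Delta(T-w)-w\Delta T\ge\frac{\nu R_i^2}{128\Delta}\,T .$$
So the fees in $[6R_i,12R_i]$ contribute $\Omega(1/(\eta+\psi_i))$ to the time average of the bound in Lemma 1. These intervals are disjoint, and $\sum_i\psi_i\le I\zeta$. By convexity, $N=\Omega(I/(\eta+\zeta))$. ∎

### 4.2 Average budgets

Let $J\ge2$ and $M\ge1$ be integers, and let $n=2J^2M$. In the *product construction* the $Z_i$ are independent. Each is null with probability $1/2$, and otherwise uniform on the types $1,\dots,J$. Type $j$ has cutoff $jJM$, a spike at $(j+1)JM$ of probability $\eta J/M$, and a spike at $n$ of probability $\eta/(JM)$.

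Deferring at the cutoff shows that $\chi(u)\ge\eta J^2/4$ for $u\le JM/2$. Deferring at the first spike shows that $\chi(u)\ge\eta J/8$ for $u\le J^2M/4$. Splitting the integral at these two points gives
$$\int_{M/4}^\infty\frac{du}{u^2(\eta+\chi(u))}\le\frac{36}{\eta J^2M}. \tag{9}$$

Next we show that profit requires information. The facts about entropy used here are standard [3]. Let $\kappa$ be the relative entropy of $q$ with respect to $\pi$, in nats. If $\psi(q)>0$, then $q(0)<1/4$, so $\kappa\ge1/8$ by Pinsker's inequality. For each $j\ge1$, data processing gives $\kappa\ge q(j)\ln(2J)-\ln2$, and hence $q(j)\le7\kappa/\ln J$. An age lies between the cutoff and the first spike of at most one type. So Lemma 9 gives
$$\psi(q)\le\eta J^2\max_{j\ge1}q(j)+2\eta J\le23\,\eta J^2\kappa/\ln J .$$
The resulting bound on $\psi(q)$ also holds when $\psi(q)=0$.

Condition on the history before a job's questions and on the coins. Then the mean of $\kappa$ for $q_i$ is the mutual information between $Z_i$ and the answers. Because the $Z_i$ are independent, these quantities sum to at most the entropy of the answers. The answer strings are prefix-free, so that entropy is at most $\ln2$ times their expected length. Therefore
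$$\mathbf E\sum_i\psi(q_i)\le\frac{16\,\eta J^2}{\ln J}\ \mathbf E[\text{number of questions}]. \tag{10}$$

To bound $\bar\Pi$, take $M=1$, and let $J\ge2$ be the largest integer with
$$J^2\le L/20\qquad\text{and}\qquad J^4/\ln J\le L/(10b).$$
If there is none, the claimed bound is $O(1)$, and the loss is always at least $1$. Otherwise $J^2=\Theta(\min\{L,\varphi(L/b)\})$.

Let $I=\lfloor\ln(1/\delta)/(n\ln8)\rfloor$. Then $I\ge L/(10J^2)$, so $b\le I\ln J/J^2$. By (10), Lemma 10 applies with $\zeta=17\eta$, and (9) gives a loss of $\Omega(J^2)$. This proves the lower bound on $\bar\Pi$. Since $\Pi\ge\bar\Pi$, it also proves the lower bound on $\Pi$ when $2^b>\sqrt L$.

### 4.3 Fixed budgets

Suppose $k=2^b\le\sqrt L$. Let $J=\lceil\sqrt k\,\rceil$ and $I=J^2$. Let $M\ge1$ be the largest power of two with $2J^4M\ln8\le\ln(1/\delta)$. If there is none, then $k=\Omega(\sqrt L)$, and Section 4.2 already gives the required bound $\Omega(\sqrt L)$. Otherwise $M=\Theta(L/k^2)$, and $n=2J^2M$ satisfies $\eta\le8^{-n}$.

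Consider the intervals $[t,t+\ell)$ with
$$\ell\in\{1,2,4,\dots,M\},\qquad t\in\{\ell,2\ell,\dots,J^2M\}.$$
Their number $n'$ is less than $n$. To each assign the type with cutoff $t$ and one spike at $t+\ell$, of probability $\eta In'/\ell\le\eta n^2$. In the *interval construction*, one uniformly chosen coordinate receives a uniformly chosen interval type, and all other coordinates are null.

For $1/4\le u\le M/4$, some available length $\ell$ lies in $[2u,4u]$. Each of the $J^2M/\ell$ types of that length contributes at least $\eta/2$ to $\chi(u)$. So in the interval construction,
$$\chi(u)\ge\eta J^2M/(8u).$$

Our prediction comes from the product construction or the interval construction, each with probability $1/2$. Its $\chi$ is the average of theirs. With (9), this gives
$$\Xi=O\left(\frac{\ln(2M)}{\eta J^2M}\right).$$

Since $\psi$ is convex, revealing which construction was used can only increase $\mathbf E\sum_i\psi(q_i)$. Given the product construction, this expectation is $O(\eta I)$, by (10) and $b\le2\log_2J$.

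Given the interval construction, fix the history and the coins, and consider one of the at most $k$ answer strings. Exactly one coordinate is non-null, so at most one $i$ has $q_i(0)<1/4$. For that $i$, Lemma 9 gives
$$\Pr(\text{answer})\,\psi(q_i)\le\sup_a\sum_{z:\,t_z\le a}\Pr(Z_i=z)\,\mathbf E_z(V-a)^+\le\eta(1+\log_2M).$$
The last step holds because an age lies in at most one interval of each length, and each such interval contributes at most $\eta$.

Summing over the at most $k\le I$ answers, we may take $\zeta=O(\eta\ln(2M))$ in Lemma 10. The loss is then
$$\Omega\left(\frac{J^2M}{\ln^2(2M)}\right)=\Omega\left(\frac{L}{k\ln^2(2\sqrt L/k)}\right).$$
This completes the proof of Theorem 4. ∎

### 4.4 Thresholds and fixed classifiers

The scheme of Proposition 8 varies its question from job to job. This is necessary: a single fixed classifier can lose as much, in order, as having no advice. So can a threshold on the true service time.

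**Theorem 11.** *For every $\rho$ close enough to $1$, there is a queue of load $\rho$ with a three-valued prediction $X$ for which the following holds. Let $Y$ be a two-valued label produced from $X$ by a fixed, possibly randomized, rule, or let $Y$ be the result of comparing $S$ with a fixed threshold. Then*
$$N^*(Y)=\Omega(L)\,N^*(X),\qquad\text{and hence}\qquad N^*(Y)=\Omega(L)\,N^*(S).$$

*Proof.* Take $I=3$ and $n=\lfloor\ln(1/\delta)/(3\ln8)\rfloor$. One uniformly chosen coordinate has the type with cutoff $1$ and a spike at $n$ of probability $\eta$. The other two are null. Then $\chi(u)\ge\eta n/8$ for $u\le n/2$, so Lemma 10 gives $N^*(X)=O(1/(\eta n))$.

Suppose $Y$ is produced from $X$. Each of its two values makes $q_i(0)<1/4$ for at most one $i$. So some scale $i$ has $\psi(q_i)=0$ for both values. Suppose instead that $Y$ is a threshold bit. Then all jobs of some scale $i$ have the same label, and $\psi(\pi)=0$ because $\pi(0)=2/3$.

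In either case, the argument for (8) gives $h_Y(r)\le4\eta^i$ for $r\ge3R_i$. For these fees $m(r)\ge\lambda_iR_i^2\ge\eta^{i-1}R_i/6$. Thus $\Psi(Y)\ge1/(72\eta)$. Theorem 2 now gives a ratio of $\Omega(n)=\Omega(L)$. ∎

## 5 Conclusions

We have determined, up to constants, the worst-case cost of reducing a prediction to $b$ bits in a preemptive M/G/1 queue. One well-chosen bit suffices when service times are known, and one bit on average suffices to match policies such as SPRPT. Matching the best use of an arbitrary prediction takes $\Theta(\log\frac1{1-\rho})$ bits as $\rho\to1$. Theorem 2 also suggests a way to evaluate a classifier, since up to constants a label affects the optimal cost only through its profit function $D_Y$.

Our lower bounds use artificial distributions that depend on the load. It would be useful to identify natural classes of noisy predictors for which one fixed bit comes within a constant factor of the Gittins policy. Other directions are to obtain realistic constants, to learn good questions from data, and to treat systems with many queues.
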